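# The truncation error of the SPIKE algorithm for matrices with bounded asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ have $k$ subdiagonals and $k$ superdiagonals and be strictly diagonally dominant by rows with degree at least $d>1$. Let every partition have at least $qk$ rows, $q\ge2$. Mikkelsen and Manguoglu bounded the truncation error of the truncated SPIKE algorithm by $d^{-q}$. We prove the bound $17\rho^q$, with an explicit $\rho=\rho(d,\gamma(k\omega)^{1/q})<1/d$, whenever $|a_{ij}|\le\gamma|a_{ji}|$ and the moduli of the diagonal entries differ by at most a factor $\omega$. For $k\ge2$ and all $d,\gamma,\omega,q$, we construct such a matrix, with partitions of exactly $qk$ rows, whose truncation error is at least $\rho^q/13$. This determines the worst case up to an absolute constant. A second bound allows nonsymmetric sparsity patterns, provided a normalized Hellinger distance between each row and the corresponding column is below $1/2$. In exact arithmetic, both bounds carry over to the forward error without a condition number.

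## 1. Introduction

Let $A=[a_{ij}]$ be a real or complex matrix of order $n$ with nonzero diagonal entries and with $a_{ij}=0$ for $|i-j|>k$. We assume throughout that, for some $d>1$,

$$d\sum_{j\ne i}|a_{ij}|\le |a_{ii}|\quad\text{for all } i. \tag{1.1}$$

Thus $A$ is strictly diagonally dominant by rows with degree at least $d$. We write $\epsilon=1/d$ and $\lambda=\log d$.

The truncated SPIKE algorithm of Polizzi and Sameh [8] solves $Ax=f$ in parallel by replacing a reduced matrix $R$ with its block diagonal part $T$. Suppose that every partition has at least $qk$ rows, where $q\ge2$ is an integer. The main estimate of Mikkelsen and Manguoglu [6, Theorems 3.7 and 3.8] is

$$\|R-T\|_\infty\le d^{-q}. \tag{1.2}$$

A triangular matrix gives equality, so no better bound follows from (1.1) alone. We determine how the worst case improves when the asymmetry of $A$ is limited.

Fix $\omega\ge\max_i|a_{ii}|/\min_i|a_{ii}|$. Our first measure of asymmetry is a number $\gamma\ge1$ with

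$$|a_{ij}|\le\gamma|a_{ji}|\quad\text{for all } i,j. \tag{1.3}$$

Such a number exists whenever the sparsity pattern is symmetric. For $g\ge1$, let $\rho(d,g)$ be the smaller root of

$$\rho^2-d(1+g)\rho+g=0. \tag{1.4}$$

Then $0<\rho(d,g)<1/d$. Theorem 3.5 shows that (1.3) implies

$$\|R-T\|_\infty\le(17g)^{2/(1+g)}\rho(d,g)^q\le17\rho(d,g)^q,\qquad g=\gamma(k\omega)^{1/q}.$$

The middle expression tends to $d^{-q}$ as $\gamma\to\infty$. Theorem 3.6 gives the matching lower bound $\rho(d,g)^q/13$ for the worst case, when $k\ge2$ and the partitions have exactly $qk$ rows.

Our second measure of asymmetry is a number $\eta\ge0$ with

$$\sum_j\Big(\sqrt{|a_{ij}|}-\sqrt{|a_{ji}|}\Big)^2\le\eta^2\epsilon|a_{ii}|\quad\text{for all } i. \tag{1.5}$$

It does not restrict the sparsity pattern. For a unit diagonal, one may take $\eta^2=d\|A-A^T\|_\infty$. Theorem 3.8 bounds the truncation error when $\eta<1/2$, with a decay rate that is asymptotically optimal as $d\to1$ and $\eta\to0$.

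Suppose that $k$, $\omega$ and the tolerance are fixed and that $d\to1$. If $\log\gamma$ or $\eta$ is $O(\sqrt{d-1})$, these results lower the sufficient partition size from order $(d-1)^{-1}$ to order $(d-1)^{-1/2}$.

Section 2 recalls the algorithm, and section 3 contains the bounds and the extremal matrices. Section 4 treats the forward error, and section 5 evaluates the bounds on examples.

Estimates better than (1.2) are known for special tridiagonal systems; see Sun, Zhang, and Ni [11] and Sun [10]. Mikkelsen and Kågström [5] obtained a tight estimate for incomplete cyclic reduction of banded diagonally dominant systems. Decay of inverses was studied by Demko, Moss, and Smith [3], whose result yields the rate $\rho(d,1)=d-\sqrt{d^2-1}$ for Hermitian matrices with unit diagonal, and by Nabben [7] for nonsymmetric matrices. Bounds based on the field of values, such as those of Pozza and Simoncini [9], apply to the inverse only when that set avoids zero. Our hypotheses do not imply this.

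The closest earlier result comes from probability. Following Varopoulos [12] and Carne [1], Virág [13, Proposition 3] considered the time $\mathcal T$ that a reversible random walk needs to reach a set at distance at least $q$. In our notation, he proved $\mathbb E\,\epsilon^{\mathcal T}\le\epsilon\rho(d,g)^{q-1}$, where $(g-1)^2g^{q-3}$ is twice the ratio of the weight of the target to that of the starting point. The function $\rho$, the function $\Gamma$ below, and the principle that growth in volume acts as a bias all appear in his work.

For $\gamma=1$ the exponential rate is therefore known. In that case our contribution is the two-sided estimate with absolute constants; Virág's bound, which does not assume a band, carries an extra factor of order $q/\log q$ for fixed $d$ and weight ratio. Under (1.3) with $\gamma>1$, or under (1.5), the associated walk need not be reversible, and we do not assume the centering condition of Mathieu [4]. To our knowledge, the rates for these classes are new. Our proof tests the equations against a power of the solution, a device familiar from heat kernel estimates [2].

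## 2. The algorithm

Divide the indices into $p\ge3$ consecutive partitions, each with at least $qk$ elements. Let $A_i$ be the $i$th diagonal block. Let $B_i$ and $C_i$ be the $k\times k$ blocks that couple partition $i$ to partitions $i+1$ and $i-1$. The spikes are

$$V_i=A_i^{-1}\begin{bmatrix}0\\B_i\end{bmatrix},\qquad W_i=A_i^{-1}\begin{bmatrix}C_i\\0\end{bmatrix}.$$

They do not change when the rows of $A$ are scaled, so our bounds may be applied after any row scaling. Superscripts $(t)$ and $(b)$ select the first and last $k$ rows. The system $Ax=f$ is equivalent to

$$x_i=A_i^{-1}f_i-W_ix_{i-1}^{(b)}-V_ix_{i+1}^{(t)},\qquad i=1,\dots,p, \tag{2.1}$$

where terms that refer to nonexistent partitions are omitted.

The equations for the interface unknowns $x_i^{(b)},x_{i+1}^{(t)}$, $1\le i<p$, form a closed system with matrix $R$. Deleting the blocks $V_i^{(t)}$ and $W_i^{(b)}$ leaves a block diagonal matrix $T$ with blocks

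$$\begin{bmatrix}I&V_i^{(b)}\\W_{i+1}^{(t)}&I\end{bmatrix}.$$

The truncated algorithm computes the interface unknowns with $T$ in place of $R$. Substituting them into the right-hand side of (2.1) gives an approximation $y$ of $x$. The truncation error is

$$\|R-T\|_\infty=\max_{1<i<p}\max\{\|V_i^{(t)}\|_\infty,\|W_i^{(b)}\|_\infty\}. \tag{2.2}$$

By [6, Theorem 3.3],

$$\|[\,W_i\ \ V_i\,]\|_\infty\le\epsilon, \tag{2.3}$$

and in particular $T$ is nonsingular.

## 3. The matrices R and T

We first reduce the problem to a system of inequalities. We then prove the bound under (1.3), show that it is tight, and deduce the bound under (1.5).

### 3.1. Layered systems

A *layered system with parameters* $(d,k,\omega)$ consists of a finite set $X$, divided into layers $X_1,\dots,X_{q+1}$, and numbers $b_{ij}\ge0$, $u_i\ge0$ $(i,j\in X)$ and $m_i>0$ $(i\notin X_{q+1})$, such that:

- $b_{ii}=0$, and $b_{ij}=0$ unless $i$ and $j$ lie in equal or adjacent layers;
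- $|X_l|\le k$ for $2\le l\le q$, and $\max m_i\le\omega\min m_i$;
- $u_i\le1$ on $X_{q+1}$, and for $i\notin X_{q+1}$,

$$d\sum_jb_{ij}\le m_i,\qquad m_iu_i\le\sum_jb_{ij}u_j. \tag{3.1}$$

Such systems arise from $A$ as follows. Let $\mathcal I$ be an interval of at least $qk$ indices, followed by at least $k$ further indices. Let $v$ satisfy $(Av)_i=0$ on $\mathcal I$, vanish to the left of $\mathcal I$, and have modulus at most $1$ on the next $k$ indices. Those $k$ indices form $X_{q+1}$. The last $(q-1)k$ indices of $\mathcal I$, in consecutive groups of $k$, form $X_2,\dots,X_q$. The rest of $\mathcal I$ is $X_1$. Put $b_{ij}=|a_{ij}|$ for $i\neq j$, $m_i=|a_{ii}|$, and $u_i=|v_i|$.

If $\mathcal I$ is partition $i$ and $\|z\|_\infty\le1$, we may take $v=-V_iz$ on $\mathcal I$ and $v=z$ on $X_{q+1}$. The first $k$ indices of $\mathcal I$ lie in $X_1$. Reversing the order of the indices treats $W_i$ in the same way. By (2.2), **any bound for $u$ on $X_1$ that holds for all these systems also bounds $\|R-T\|_\infty$.**

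The first lemma is the usual maximum principle, and it contains (1.2).

**Lemma 3.1.** *In a layered system, $u_i\le\epsilon^{q+1-l}$ on $X_l$. If $o\in X_1$ and $u_o>0$, then every layer contains a point $i$ with $u_i\ge u_o$.*

*Proof.* If $i\notin X_{q+1}$ and $u_i>0$, then (3.1) provides $j$ with $b_{ij}>0$ and $u_j\ge du_i$. Repeating this step gives a chain along which $u$ increases strictly. The chain must end in $X_{q+1}$, and it cannot skip a layer. ∎

### 3.2. The upper bound

For $z=e^t>d$, define

$$\Gamma(z)=\frac{d-1/z}{z-d},\qquad \sigma(z)=-\frac{z\Gamma'(z)}{\Gamma(z)}.$$

Direct calculation gives

$$\sigma(z)=\frac z{z-d}-\frac1{dz-1}=1+\frac{d^2-1}{(z-d)(d-1/z)}=1+\frac{\sinh\lambda}{\cosh t-\cosh\lambda}. \tag{3.2}$$

Hence $\Gamma$ and $\sigma$ are decreasing. Given $g\ge1$, put

$$\rho=\rho(d,g),\qquad r=e^\theta=1/\rho,\qquad s=\sigma(r).$$

Equation (1.4) says that $\Gamma(r)=g$. With $h=\frac12\log g$, it also reads $\cosh(\theta+h)=d\cosh h$. Therefore

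$$2\lambda=2\int_h^{h+\theta}\tanh t\,dt\le\theta(\theta+\log g). \tag{3.3}$$

**Lemma 3.2.** *The following inequalities hold.*

1. *$s\ge1+g$ and $\log g\le(s-2)\theta$.*
2. *$z^s\Gamma(z)\ge r^sg$ and $z^{s/2}\Gamma(z)\ge g$ for all $z>d$.*
3. *$(s-1)(\theta^2-\lambda^2)\le2\lambda$ and $(r/d)^s\le4$.*

*Proof.* We have $r-d=(r-\rho)/(1+g)$ and $d-\rho=g(r-d)$. The first expression in (3.2) then gives

$$s=1+\frac{gr-\rho/g}{r-\rho}=1+\cosh(\log g)+\sinh(\log g)\coth\theta.$$

Part 1 follows because $\coth\theta\ge\max\{1,1/\theta\}$.

The function $st+\log\Gamma(e^t)$ has the increasing derivative $s-\sigma(e^t)$, so it is smallest at $t=\theta$. This is the first inequality of part 2. The second is clear for $z\le r$. The function $(\cosh t-\cosh\lambda)/t^2$ is increasing, so $\sigma(e^t)\le1+(s-1)\theta^2/t^2$ for $t\ge\theta$. Integrating from $\theta$ to $t$ and writing $\xi=\theta/t$, we obtain

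$$\log\frac g{\Gamma(e^t)}\le t\big[1-\xi^2+(s-2)\xi(1-\xi)\big]\le t\Big(1+\frac{s-2}4\Big)\le\frac{st}2.$$

This completes part 2.

Since $(\sinh t)/t$ is increasing, $\cosh\theta-\cosh\lambda\ge(\theta^2-\lambda^2)(\sinh\lambda)/(2\lambda)$. With (3.2), this gives the first inequality of part 3. Finally, $\xi=(r-d)/d$ lies in $(0,1]$ and $s\le r/(r-d)=1+1/\xi$. Thus $(r/d)^s\le(1+\xi)^{1+1/\xi}\le4$. ∎

The next lemma concerns one pair of opposite entries.

**Lemma 3.3.** *Let $1\le\gamma\le g$ and $M=r^sg/\gamma$. Let $a,b>0$ satisfy $1/\gamma\le a/b\le\gamma$, let $u,v\ge0$, and put*

$$\phi=au^{s-1}(v-du),\qquad\psi=bv^{s-1}(dv-u).$$

*Then*

$$\phi\le\psi,\qquad M\phi\le\psi, \tag{3.4}$$

$$au^{s-1}(v-\sqrt d\,u)\le bv^{s-1}(\sqrt d\,v-u), \tag{3.5}$$

$$\phi\le\xi^2\psi+(1-\xi)^2\,\frac{2av^s}{s}\qquad(0\le\xi\le1). \tag{3.6}$$

*Proof.* If $\phi>0$, then $z=v/u>d$, and Lemma 3.2 gives

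$$\psi/\phi=(b/a)z^s\Gamma(z)\ge\max\{M,z^{s/2}\}>1. \tag{3.7}$$

If $\psi<0$, exchange $(a,u)$ with $(b,v)$. This replaces $(\phi,\psi)$ with $(-\psi,-\phi)$, so (3.7) yields $M\phi\le\phi\le\psi$. In the remaining case $\phi\le0\le\psi$. This proves (3.4).

By the same exchange, it suffices to prove (3.5) when its left side is positive. Then $z=v/u>\sqrt d$, and the ratio of the right side to the left side is

$$\frac ba\,z^s\,\frac{\sqrt d-1/z}{z-\sqrt d}\ge\frac{z^s\Gamma(z^2)}\gamma\ge\frac g\gamma\ge1.$$

If $\phi\le0$, then $\phi\le\xi^2\phi\le\xi^2\psi$, which gives (3.6). If $\phi>0$, then $\phi=av^sz^{-s}(z-d)$. By (3.7) and Bernoulli's inequality,

$$\frac1\phi-\frac1\psi\ge\frac{z^{s/2}(z^{s/2}-1)}{av^s(z-d)}\ge\frac s{2av^s}.$$

Now (3.6) follows from the identity

$$(1/P+1/Q)^{-1}=\min_{0\le\xi\le1}\big(\xi^2P+(1-\xi)^2Q\big),\qquad P,Q>0. \tag{3.8}$$

∎

Summing these inequalities produces a flux that grows by the factor $M$ in each layer. Separate estimates near the two ends keep the constant independent of $d$.

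**Lemma 3.4.** *Suppose that a layered system with parameters $(d,k,\omega)$ satisfies $b_{ij}\le\gamma b_{ji}$ for all $i,j$, where $\gamma\ge1$. Put $g=\gamma(k\omega)^{1/q}$. Then, for every $o\in X_1$,*

$$u_o\le(17g)^{2/(1+g)}\rho(d,g)^q\le17\rho(d,g)^q.$$

*Proof.* Assume $u_o>0$. Scale $b$ and $m$ by a common factor so that $\min m_i=1$, and put $K=k\omega$. Then $\sum_{i\in X_l}m_i\le K$ for $2\le l\le q$, and $M^q=Kr^{sq}$. For $1\le l\le q$, define

$$\Phi_l=\sum_{i\in X_l,\ j\in X_{l+1}}b_{ij}u_i^{s-1}(u_j-du_i),\qquad
\Psi_l=\sum_{i\in X_l,\ j\in X_{l+1}}b_{ji}u_j^{s-1}(du_j-u_i).$$

*Growth of the flux.* By (3.1),

$$\sum_jb_{ij}u_i^{s-1}(u_j-du_i)\ge0\qquad(i\notin X_{q+1}). \tag{3.9}$$

Sum this over $i\in X_l$. By (3.4), each pair of points inside $X_l$ makes a nonpositive contribution. This and the second part of (3.4) give

$$\Phi_l\ge\Psi_{l-1}\ge M\Phi_{l-1}\qquad(2\le l\le q). \tag{3.10}$$

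*The first layers.* Let $N$ be an integer with $1\le N\le q/2$, and let $Y=X_1\cup\dots\cup X_N$. By (3.9),

$$(d-\sqrt d)\sum_{i\in Y}\sum_jb_{ij}u_i^s\le\sum_{i\in Y}\sum_jb_{ij}u_i^{s-1}(u_j-\sqrt d\,u_i).$$

Apply (3.5) to the right side. Pairs inside $Y$ contribute at most zero. The other pairs contribute at most

$$\Psi_N-(d-\sqrt d)\sum_{i\in X_N,\ j\in X_{N+1}}b_{ji}u_j^s.$$

It follows that

$$\Psi_N\ge(d-\sqrt d)\sum_{i\in Y}\sum_jb_{ji}u_j^s\ge\frac{d-\sqrt d}\gamma\sum_{i\in Y}\sum_jb_{ij}u_j^s.$$

Hölder's inequality and (3.1) give $\sum_jb_{ij}u_j^s\ge d^{s-1}m_iu_i^s$. By Lemma 3.1, at least $N$ points of $Y$ satisfy $u_i\ge u_o$. Thus

$$\Phi_{N+1}\ge\Psi_N\ge\gamma^{-1}(1-d^{-1/2})\,d^sNu_o^s. \tag{3.11}$$

In particular, $\Phi_l$ and $\Psi_l$ are positive for $l>N$.

*The last layers.* Put $Q=2K/(sd^s)$. Since $s\ge2$, we have $\max_{t\ge0}t^{s-1}(1-t)\le1/(2s)$. Also $u\le1$ on $X_{q+1}$, so

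$$\Phi_q\le\frac Kd\cdot\frac{d^{1-s}}{2s}=\frac Q4.$$

For $N<l<q$, Lemma 3.1 gives $u\le\epsilon$ on $X_{l+1}$. Summing (3.6) therefore gives $\Phi_l\le\xi^2\Psi_l+(1-\xi)^2Q$ for all $\xi\in[0,1]$. By (3.8) and (3.10),

$$1/\Phi_l\ge1/\Psi_l+1/Q\ge1/\Phi_{l+1}+1/Q.$$

Consequently,

$$\Phi_{q-N+1}\le Q/(N+3). \tag{3.12}$$

*The choice of $N$.* By (3.10), $\Phi_{q-N+1}\ge M^{q-2N}\Phi_{N+1}$. Put $\zeta=s\lambda$. The inequality $1-e^{-\lambda/2}\ge\lambda/(2+\lambda)$ gives $2/(s(1-d^{-1/2}))\le1+4/\zeta$. Combining these facts with (3.11) and (3.12), we find

$$Z:=(u_or^q)^s\le\frac{\gamma M^{2N}}{d^{2s}N(N+3)}\Big(1+\frac4\zeta\Big). \tag{3.13}$$

Let $L=\log M$. Lemma 3.2 gives $L\le2(s-1)\theta$ and then $L^2\le4\zeta^2+8\zeta$. Hence $\zeta\ge\min\{1,L^2\}/9$.

If $L>1$, take $N=1$. Since $M/d^s\le4g/\gamma$, inequality (3.13) gives $Z\le148g^2$.

If $L\le1$, take $N=\lfloor1/L\rfloor$. When $q<2N$, we have directly $Z\le r^{sq}\le M^q\le e^2$. Otherwise (3.13) applies, with $M^{2N}\le e^2$ and $N(N+3)\ge(N+1)^2\ge L^{-2}$. It gives

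$$Z\le\gamma e^2(L^2+36)\le37e^2g<274g.$$

In every case $Z\le(17g)^2$. The first asserted inequality follows from $s\ge1+g$, and the second from $2\log g\le(g-1)\log17$. ∎

Lemmas 3.1 and 3.4, applied to the systems of section 3.1, prove the main theorem.

**Theorem 3.5.** *Let $A$ satisfy (1.1) and (1.3), and let every partition have at least $qk$ rows, $q\ge2$. With $g=\gamma(k\omega)^{1/q}$,*

$$\|R-T\|_\infty\le\min\big\{d^{-q},\ (17g)^{2/(1+g)}\rho(d,g)^q\big\}\le17\rho(d,g)^q.$$

### 3.3. Tightness

Consider first the Toeplitz matrix whose only nonzero entries are

$$a_{ii}=1,\qquad a_{i,i+k}=-\frac{\epsilon\gamma}{1+\gamma},\qquad a_{i+k,i}=-\frac\epsilon{1+\gamma}, \tag{3.14}$$

with partitions of $qk$ rows. The recurrence for its spikes has the roots $r=1/\rho(d,\gamma)$ and $r_-=1/(\gamma r)$. Therefore

$$\|V_i^{(t)}\|_\infty=\frac{r-r_-}{r^{q+1}-r_-^{q+1}}\ge(1-\epsilon^2)\rho(d,\gamma)^q. \tag{3.15}$$

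So the exponential rate in Theorem 3.5 is optimal for every $k\ge1$. This example misses the dependence on $k$ and $\omega$, and its constant deteriorates as $d\to1$. The next construction removes both defects.

**Theorem 3.6.** *Let $d>1$, $\gamma\ge1$, $\omega\ge1$, and let $k\ge2$, $q\ge2$, $p\ge3$ be integers. There is a real matrix satisfying the hypotheses of Theorem 3.5, with $p$ partitions of exactly $qk$ rows, such that*

$$\|R-T\|_\infty\ge\tfrac1{13}\,\rho\big(d,\gamma(k\omega)^{1/q}\big)^q.$$

*Proof.* Assume first that $\omega=1$. We let the number of active indices in each layer grow gradually to $k$. The growth is fastest at the start, which limits the loss from rounding to integers.

*Step 1: dependence on $g$.* Regard $\theta,r,s$ as functions of $\tau=\log g\ge0$, and put $\nu=(1-\epsilon^2)^{-1/2}$. The definition of $\sigma$ gives $\theta'=-1/s$. The function $\chi=\theta+\tau/2$ satisfies $\cosh\chi=d\cosh(\tau/2)$. Hence $\coth\chi\le\nu$, $0\le\chi'<1/2$, and

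$$0\le\theta''=(\tfrac14-\chi'^2)\coth\chi\le\nu/4. \tag{3.16}$$

Since $s(r-d)=r-\rho/g$, we also have

$$\big(\log(r-d)\big)'=-\frac1{1-e^{-2\chi}}\ge-\nu. \tag{3.17}$$

By (3.2), $d^2-1=g(s-1)(r-d)^2$. As $g\le s-1$, it follows that

$$s(r-d)\ge\sqrt{d^2-1}\ge(d-1)\nu. \tag{3.18}$$

*Step 2: the growth rates.* Put $\tau_0=\log\gamma$. If $k\le4e^2s(\tau_0)$, let $\bar v=0$. Otherwise choose $\bar v>0$ such that

$$4e^2s(\tau_0+\bar v)\,e^{q\bar v}=k.$$

Write $\bar s=s(\tau_0+\bar v)\ge2$. In both cases $\log k-q\bar v\le\log(4e^2\bar s)$. The convexity of $\theta$ gives

$$q\theta(\tau_0+\bar v)-q\theta\Big(\tau_0+\frac{\log k}q\Big)\le\frac{\log(4e^2\bar s)}{\bar s}\le\frac{\log(8e^2)}2. \tag{3.19}$$

Let $w_l=2\log\frac{\nu+l}{\nu+l-1}$, and define $v_1,\dots,v_q$ through their partial sums

$$S_l=v_1+\dots+v_l=\min\Big\{q\bar v,\ \sum_{j=1}^l\max\{\bar v,w_j\}\Big\}.$$

The $v_l$ are nonnegative and nonincreasing, $S_q=q\bar v$, and $v_l\le\max\{\bar v,w_l\}$. Since $w_l^2\le4/((\nu+l-1)(\nu+l))$,

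$$\sum_l(v_l-\bar v)^2=\sum_lv_l(v_l-\bar v)\le\sum_lw_l^2\le4/\nu.$$

Taylor's formula and (3.16) now give $\sum_l\theta(\tau_0+v_l)\le q\theta(\tau_0+\bar v)+1/2$. The numbers $r_l=r(\tau_0+v_l)$ are nondecreasing, and by (3.19),

$$\prod_{l=1}^qr_l^{-1}\ge\frac{\rho(d,\gamma k^{1/q})^q}{\sqrt{8e^3}}\ge\frac{\rho(d,\gamma k^{1/q})^q}{13}. \tag{3.20}$$

*Step 3: weights and layer sizes.* We construct numbers $0=c_0<c_1\le\dots\le c_q=c_*:=\epsilon k/(1+\gamma)$ and integers $2\le n_1\le\dots\le n_{q+1}=k$. For $1\le l\le q$, they will satisfy $\delta_l:=\epsilon n_l-\gamma c_l-c_{l-1}\ge0$ and

$$\gamma c_l(r_l-d)\ge c_{l-1}(d-1/r_{l-1})+(d-1)\delta_l, \tag{3.21}$$

where $r_0:=r_1$. We use the relation

$$d-1/r_{l-1}\le d-1/r_l=\gamma e^{v_l}(r_l-d). \tag{3.22}$$

If $\bar v=0$, take $c_l=c_*$ and $n_l=k$ for all $l\ge1$. Then $\delta_1=c_*$ and $\delta_l=0$ for $l>1$. Thus (3.21) follows from (3.22) and $d-1/r_1\ge d-1$.

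If $\bar v>0$, let $J$ be the last index with $v_J>0$. Define $c_l=e^{v_l}c_{l-1}+\beta$ for $1\le l\le J$, with $\beta>0$ chosen so that $c_J=c_*$. Put $c_l=c_*$ for $l>J$.

For $l<J$ we have $e^{-S_l}\le(1+l/\nu)^{-2}$, and $e^{-S_J}\le(1+(J-1)/\nu)^{-2}$. Comparison with an integral yields

$$\frac{c_*}\beta=e^{q\bar v}\sum_{l=1}^Je^{-S_l}\le e^{q\bar v}\Big(\nu-\frac{\nu^2}{\nu+J-1}+\frac{\nu^2}{(\nu+J-1)^2}\Big)\le\nu e^{q\bar v}.$$

Since $\gamma c_*\ge\epsilon k/2$, we obtain $\gamma\beta\ge2e^2\epsilon\bar s/\nu$. Moreover, $v_l\le\bar v+2/\nu$, so (3.17) and (3.18) give $r_l-d\ge e^{-2}(d-1)\nu/\bar s$. Hence

$$\gamma\beta(r_l-d)\ge2\epsilon(d-1). \tag{3.23}$$

For $l\le q$, take $n_l=\max\{2,\lceil d(\gamma c_l+c_{l-1})\rceil\}$. These integers are nondecreasing and at most $k$. Also $0\le\delta_l\le2\epsilon$, with $\delta_l=0$ for $l>J$. Now (3.21) follows from (3.22) and (3.23) for $l\le J$, and from (3.22) alone for $l>J$.

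*Step 4: the matrix.* Number the indices so that the second partition is $\{1,\dots,qk\}$. For $1\le l\le q+1$ and $1\le a\le n_l$, let $(l,a)$ denote the index $lk-a+1$. Let $\pi_l(a,a')$ be the length of

$$\Big(\frac{a-1}{n_l},\frac a{n_l}\Big]\cap\Big(\frac{a'-1}{n_{l+1}},\frac{a'}{n_{l+1}}\Big].$$

Give $A$ a unit diagonal and the following off-diagonal entries, for $1\le l\le q$. All other entries are zero.

| Row | Column | Entry |
|---|---|---|
| $(l,a)$ | $(l+1,a')$ | $-\gamma c_l\pi_l(a,a')$ |
| $(l+1,a')$ | $(l,a)$ | $-c_l\pi_l(a,a')$ |
| $(l,a)$ | $(l,a')$, $a'\ne a$ | $-\delta_l/(n_l(n_l-1))$ |

Because $n_{l+1}\ge n_l$, the inequality $\pi_l(a,a')>0$ forces $a'\ge a$. The two indices then differ by $k-(a'-a)\le k$, so the band is respected. Condition (1.3) is clear. The off-diagonal moduli in row $(l,a)$ sum to $(\gamma c_l+c_{l-1}+\delta_l)/n_l=\epsilon$ for $l\le q$, and to $c_*/k\le\epsilon$ for $l=q+1$. Thus (1.1) holds.

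Let $u$ equal $\prod_{j=l}^qr_j^{-1}$ at the indices $(l,a)$, and zero elsewhere. Since $n_l=d(\gamma c_l+c_{l-1}+\delta_l)$, inequality (3.21) says that $Au\le0$ on the second partition. As $A_2^{-1}\ge0$, it follows that $-V_2\mathbf 1\ge u$ on that partition. The theorem for $\omega=1$ now follows from (2.2) and (3.20).

For general $\omega$, perform the construction with $\gamma\omega^{1/q}$ in place of $\gamma$. Then multiply each row $(l,a)$ by $\omega^{(l-1)/q}$. The spikes do not change, the diagonal lies in $[1,\omega]$, and (1.3) holds with $\gamma$. ∎

In particular, the bandwidth cannot be removed from Theorem 3.5. Even for symmetric matrices with unit diagonal, the supremum of the truncation error over all $k$ is at least $d^{-q}/13$.

### 3.4. Nonsymmetric sparsity patterns

A single unmatched entry, however small, violates (1.3). To work with (1.5), we show that a suitable power of $u$ satisfies a symmetric layered system. The weights are Stolarsky means, and the estimate rests on the standard second derivative bound for the square of an $L^\alpha$ norm.

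**Lemma 3.7.** *Let $t>1$, $t'=t/(t-1)$, and $a,b\ge0$. There is a number $c$ between $a$ and $b$, symmetric in $a$ and $b$, such that for $x\in\{a,b\}$ and all $u,v\ge0$,*

$$t\,x\,u^{t-1}(v-u)\le c(v^t-u^t)+\frac{t'}2(\sqrt a-\sqrt b)^2u^t.$$

*Proof.* If $a=b$, take $c=a$ and use convexity. Let $a>b$, and define $c\in(b,a)$ by

$$t'c^{t'-1}=\frac{a^{t'}-b^{t'}}{a-b}.$$

By Young's inequality, the left side of the assertion is at most $c(v^t-u^t)+P(x)u^t$, where

$$P(x)=(t-1)x^{t'}c^{1-t'}+c-tx.$$

The choice of $c$ gives $P(a)=P(b)$. Let $Y$ be a random variable with values in $\{a,b\}$ and $\mathbb EY^{t'}=c^{t'}$. The common value is

$$\mathbb EP(Y)=t(c-\mathbb EY)=t\big(\|\sqrt Y\|_{2t'}^2-\|\sqrt Y\|_2^2\big).$$

Write $\sqrt Y=m+\delta U$, where $m=(\sqrt a+\sqrt b)/2$, $\delta=(\sqrt a-\sqrt b)/2$, and $U=\pm1$. For $\alpha\ge2$ and $0\le\xi\le\delta$, let $F=m+\xi U$ and $H_\alpha(\xi)=\|F\|_\alpha^2$. Neither $H_\alpha(0)=m^2$ nor $H_\alpha'(0)=2m\,\mathbb EU$ depends on $\alpha$. For $\xi<\delta$,

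$$H_\alpha''=2(2-\alpha)\|F\|_\alpha^{2-2\alpha}(\mathbb EF^{\alpha-1}U)^2+2(\alpha-1)\|F\|_\alpha^{2-\alpha}\,\mathbb EF^{\alpha-2}\le2(\alpha-1)$$

by Hölder's inequality, while $H_2''=2$. Hence $H_{2t'}(\delta)-H_2(\delta)\le2(t'-1)\delta^2$. Since $t(t'-1)=t'$, we obtain $P(a)=P(b)\le2t'\delta^2$, as required. ∎

**Theorem 3.8.** *Let $A$ satisfy (1.1) and (1.5) with $\eta<1/2$, and let every partition have at least $qk$ rows, $q\ge2$. Then*

$$\|R-T\|_\infty\le17\exp\Big(-q\big(\sqrt{h^2+2\lambda}-h\big)\Big),\qquad h=\frac\eta{1-2\eta}+\frac{\log(4k\omega)}{2q}.$$

*Proof.* We prove this bound for $u$ on $X_1$ in any layered system arising from $A$ as in section 3.1. By continuity, we may assume $\eta>0$. Put

$$h_0=\frac{\eta}{1-2\eta},\qquad\kappa=h-h_0,\qquad\vartheta=\sqrt{h^2+2\lambda}-h,$$

so that $\vartheta(\vartheta+2h)=2\lambda$. If $\vartheta+2h\ge2$, then $\vartheta\le\lambda$ and Lemma 3.1 suffices. Otherwise $\eta<1/3$ and $z:=\vartheta+h_0<2$. Take $t=z/\vartheta$, so that $t'=z/h_0$.

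Let $c_{ij}=c_{ji}$ be the number that Lemma 3.7 assigns to $b_{ij},b_{ji}$, and put $w_i=u_i^t$. For $i\notin X_{q+1}$, define

$$\delta_i=\epsilon m_i-\sum_jb_{ij}\ge0,\qquad Z_i=\delta_i+\sum_jc_{ij}.$$

By (3.1), $\delta_iu_i\le\sum_jb_{ij}(\epsilon u_j-u_i)$. Multiply this by $tu_i^{t-1}$ and apply Lemma 3.7 with $v=\epsilon u_j$. Using (1.5) and $t\ge1$, we get

$$\Big(Z_i-\frac{t'}2\eta^2\epsilon m_i\Big)w_i\le\epsilon^t\sum_jc_{ij}w_j. \tag{3.24}$$

The vectors $(\sqrt{\delta_i},(\sqrt{c_{ij}})_j)$ and $(\sqrt{\delta_i},(\sqrt{b_{ij}})_j)$ have Euclidean norms $\sqrt{Z_i}$ and $\sqrt{\epsilon m_i}$. Since $c_{ij}$ lies between $b_{ij}$ and $b_{ji}$, their distance is at most $\eta\sqrt{\epsilon m_i}$. Therefore

$$(1-\eta)^2\epsilon m_i\le Z_i\le(1+\eta)^2\epsilon m_i. \tag{3.25}$$

Put $\xi=t'h_0^2/2=h_0z/2\le h_0$. As $\eta/(1-\eta)=h_0/(1+h_0)$, the coefficient on the left of (3.24) is at least

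$$Z_i\Big(1-\frac\xi{(1+h_0)^2}\Big)\ge\frac{Z_i}{1+\xi}\ge Z_ie^{-\xi}.$$

Thus $\tilde dZ_iw_i\le\sum_jc_{ij}w_j$, where $\tilde d=d^te^{-\xi}$. Moreover,

$$2\log\tilde d=z(\vartheta+2h)-h_0z=z(z+2\kappa)>0.$$

By (3.25) and $\eta<1/3$, the weights $c_{ij}$, the diagonal $\tilde dZ_i$ and the vector $w$ form a symmetric layered system with parameters $(\tilde d,k,4\omega)$. Lemma 3.4 and (3.3) give, for $o\in X_1$,

$$w_o\le17\rho(\tilde d,e^{2\kappa})^q\le17e^{-qz}.$$

Taking $t$th roots gives $u_o\le17e^{-q\vartheta}$. ∎

This decay rate is asymptotically optimal. The matrix (3.14) with $\gamma=e^{2h_1}$ satisfies (1.5) with $\eta^2=2(1-1/\cosh h_1)$, so $h_1\sim\eta$ as $\eta\to0$. By (3.15) and the equality in (3.3), its spikes decay at a rate $\theta$ with $\theta(\theta+2h_1)\sim2\lambda$ as $(\lambda,\eta)\to(0,0)$.

Now take the rates in the limit $q\to\infty$, with $k$ and $\omega$ fixed. Both the rate of this example and the rate of Theorem 3.8 equal

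$$(1+o(1))\big(\sqrt{\eta^2+2\lambda}-\eta\big)$$

as $(\lambda,\eta)\to(0,0)$, whatever the relative sizes of $\lambda$ and $\eta$.

## 4. Error analysis

A standard perturbation argument would pass from $\|R-T\|_\infty$ to the error in the solution at the cost of a factor $1/(1-\epsilon)$. Our estimates hold on arbitrary intervals, and this avoids that factor.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.5 or Theorem 3.8, and let $\Delta$ be the corresponding bound. In exact arithmetic, the result $y$ of the truncated SPIKE algorithm satisfies*

$$\|x-y\|_\infty\le2\epsilon\Delta\|x\|_\infty.$$

*Proof.* Let $\mathcal I$ be the union of partitions $i$ and $i+1$, and let $z$ solve the principal subsystem $A_{\mathcal I\mathcal I}z=f_{\mathcal I}$. Then

$$z_i+V_iz_{i+1}^{(t)}=A_i^{-1}f_i,\qquad z_{i+1}+W_{i+1}z_i^{(b)}=A_{i+1}^{-1}f_{i+1}.$$

Hence $z_i^{(b)}$ and $z_{i+1}^{(t)}$ are the interface values computed from $T$.

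On $\mathcal I$ we have $x-z=v'+v''$. Here $v'$ satisfies $Av'=0$ on $\mathcal I$, vanishes to the left of $\mathcal I$, and equals $x$ to its right. The vector $v''$ is defined with left and right exchanged. If no index lies to the right of $\mathcal I$, then $v'=0$, and similarly for $v''$.

The $2k$ interface indices are neither among the last nor among the first $(q-1)k$ indices of $\mathcal I$. They therefore belong to $X_1$ in both layered systems. By section 3, each interface value has error at most $2\Delta\|x\|_\infty$. The result follows from (2.1) and (2.3). ∎

The bounds also give an explicit rule for the partition size.

**Corollary 4.2.** *Assume (1.1). Under (1.3), put $h_0=\frac12\log\gamma$ and $K=k\omega$. Under (1.5) with $\eta<1/2$, put $h_0=\eta/(1-2\eta)$ and $K=4k\omega$. Let $0<\mathrm{tol}<1$ and $L=\log(17/\mathrm{tol})$. If $q\ge2$ and*

$$q\ge\frac{h_0L}{\log d}+\sqrt{\frac{L(L+\log K)}{2\log d}},$$

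*then $\|R-T\|_\infty\le\mathrm{tol}$, and in exact arithmetic $\|x-y\|_\infty\le2\epsilon\,\mathrm{tol}\,\|x\|_\infty$.*

*Proof.* By Theorem 3.5 and (3.3), or by Theorem 3.8, we have $\Delta\le17e^{-q\vartheta}$, where $\vartheta>0$ solves

$$\vartheta\Big(\vartheta+2h_0+\frac{\log K}q\Big)=2\lambda.$$

The hypothesis implies $2\lambda q^2\ge2h_0Lq+L(L+\log K)$. Hence $\vartheta\ge L/q$ and $\Delta\le\mathrm{tol}$. ∎

## 5. Numerical examples

The numbers in this section are evaluations of the formulas above.

Mikkelsen and Manguoglu [6, section 5.1] consider the tridiagonal Toeplitz matrix of order $5\cdot10^5$ with diagonal $1.01$ and off-diagonal entries $0.5$. With 2000 partitions, $q=250$. Their bound (1.2) is $8.3\cdot10^{-2}$, while Theorem 3.5 gives $7.7\cdot10^{-15}$. The exact value, from (3.15), is $1.1\cdot10^{-16}$.

Next consider all matrices with unit diagonal, $d=1.0001$ and $k=100$. The table lists values of $q$, rounded upward, that guarantee a truncation error of at most $10^{-16}$.

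| Additional assumption | Bound | Sufficient $q$ |
|---|---|---|
| None | (1.2) | $3.7\cdot10^5$ |
| $\lVert A-A^T\rVert_\infty\le10^{-3}$ | Corollary 4.2 | $1.7\cdot10^4$ |
| (1.3) with $\gamma=1.05$ | Corollary 4.2 | $1.3\cdot10^4$ |
| (1.3) with $\gamma=1$ | Corollary 4.2 | $3.0\cdot10^3$ |

## 6. Conclusion

For matrices satisfying (1.1) and (1.3), with $k\ge2$ and partitions of $qk$ rows, $q\ge2$, the largest truncation error lies between $\rho^q/13$ and $17\rho^q$, where $\rho=\rho(d,\gamma(k\omega)^{1/q})$. The estimate $d^{-q}$ of Mikkelsen and Manguoglu is the limiting case of unbounded asymmetry. Condition (1.5) with $\eta<1/2$ extends the analysis to nonsymmetric sparsity patterns, with a rate that is optimal to leading order as $d\to1$ and $\eta\to0$. Both bounds control the forward error in exact arithmetic. We have not optimized the absolute constants or analyzed rounding errors.
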